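\documentclass[12pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Isom}{Isom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nil}{\mathrm{Nil}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\SL}{\widetilde{\mathrm{SL}}(2,\R)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Identifiability Thresholds on Anisotropic Thurston Geometries: A Proof by Half-Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

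\begin{abstract}
A distance model for a network recovers its latent positions only as far as their pairwise distances do. Papamichalis and Ruane showed that in $\Nil$, $\Sol$ and $\SL$ the positions are generically locally identifiable once the distance map has maximal rank at one configuration. They certified such a configuration in $\Nil$ by interval arithmetic and gave floating-point evidence in the other two geometries. We construct one by hand, in the same way in all three. It has two points on each of three concurrent geodesics, which are exchanged in pairs by half-turns. As the inner points approach the common point, the rank problem reduces to a diagonal system in three unknowns. No formula for the distance and no machine computation is needed. The thresholds follow unconditionally: almost every configuration of six or more nodes is locally identifiable, and an unknown intercept raises the threshold to seven in $\Sol$ and leaves it at six otherwise.
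\end{abstract}

\section{Introduction}

In the model of \citet{hoff2002} the nodes of a network are unobserved points, and the log-odds of a tie is an intercept minus a distance. The law of the network therefore depends on the points only through their distance matrix. When the latent space has constant curvature, this matrix fixes the points up to an isometry. When it is one of the Thurston geometries $\Nil$, $\Sol$ and $\SL$, there are fewer isometries, and $N$ points have $3N-4$ or $3N-3$ degrees of freedom modulo them. The $\binom N2$ distances first reach this number at $N=6$. The question is whether the count is attained.

The closest work is \citet{pr2026}, whose identifiability theorem (their Theorem~4) reduces the question to a \emph{witness}, a single configuration at which the differential of the distance map has maximal rank. Their witness in $\Nil$, the only earlier rigorous one that we know, takes three steps. The distance is expressed through the root of a transcendental equation, which requires a proof of minimality of geodesics. The root and its derivatives are enclosed in intervals. An interval Cholesky factorisation then certifies the rank. In $\Sol$ and $\SL$ they report numerical ranks, and the thresholds are left unproved. In the language of rigidity theory \citep{asimow1978}, a witness is an infinitesimally rigid placement of the complete graph. \citet{adrian2026} develops that theory on Riemannian manifolds, including the counting bound and the passage from infinitesimal to local rigidity. For normed spaces, \citet{dewar2020} prove that $K_{2d}$ is rigid in $\ell_q^d$ for $1<q<\infty$, $q\ne2$.

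This paper replaces the three steps by a geometric argument with two ingredients. Shrinking one triangle of the configuration to a point leaves a tripod of geodesics that can only rotate. Choosing the tripod so that each pair of legs is exchanged by a half-turn makes each of the three remaining distances respond to exactly one component of the rotation. Letting vertices coalesce is an established device in rigidity theory; see \citet{whiteley1990}, and the limit frameworks of \citet{tay1993} as used by \citet{krivelevich2023}. Adding a vertex of degree three, and placing a new vertex on an existing edge, are the Henneberg operations \citep{tay1985}. The passage from a witness to the theorem follows \citet{pr2026}. It is short, and we prove it again so that no result of that paper is assumed.

Proposition~\ref{prop:witness} is the new witness. For $\Nil$ and $\SL$ it uses only their symmetries and the fact that horizontal and vertical planes have different curvatures. For $\Sol$ it uses one more paragraph, about a Killing field. Theorem~\ref{thm:main} contains all parts of Theorem~4 of \citet{pr2026} and their certified threshold in $\Nil$. It also removes the hypothesis that a witness exists, and the restriction to one connected component, in all three geometries.

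\section{The geometries and their half-turns}\label{sec:geom}

Throughout, $\M$ is $\Nil$, $\Sol$ or $\SL$, with coordinates $(x,y,z)$, origin $\eb$ and distance $d$. Each is complete, homogeneous and real-analytic. We put $m=\dim\Isom(\M)$. The description of the isometry groups below is that of \citet[\S4]{scott1983}.

\paragraph{The bundles $\Nil$ and $\SL$.} With $K=0$ for $\Nil$ and $K=-1$ for $\SL$, the metric is
\[
ds^2=\lambda^2(dx^2+dy^2)+(dz-A)^2,\qquad \lambda=\frac1{1+K(x^2+y^2)/4},\qquad A=\tfrac12\lambda\,(x\,dy-y\,dx),
\]
on the set where $1+K(x^2+y^2)/4>0$. The first term is the metric of the base, a plane of curvature $K$ with area form $dA$. Here $m=4$, and isometries permute the vertical lines, called fibres. The stabiliser of $\eb$ is generated by the rotations about the $z$-axis and by $R_1(x,y,z)=(x,-y,-z)$.

\paragraph{$\Sol$.} The metric is $e^{2z}dx^2+e^{-2z}dy^2+dz^2$ on $\R^3$. Here $m=3$, and isometries permute the horizontal planes. The stabiliser of $\eb$ is the group of order eight generated by the sign changes of $x$ and of $y$ and by $R_1(x,y,z)=(y,x,-z)$. The mirror $\{y=0\}$ is a totally geodesic hyperbolic plane.

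\paragraph{Half-turns and curvature.} In all three geometries put $R_3(x,y,z)=(-x,-y,z)$ and $R_2=R_1R_3$. These isometries act on $T_\eb\M$ as the rotations by $\pi$ about three orthonormal vectors $n_1,n_2,n_3$, with $n_3$ vertical. They satisfy $R_iR_j=R_k$ whenever $\{i,j,k\}=\{1,2,3\}$. By the formulas of \citet{milnor1976}, the sectional curvatures at $\eb$ of the horizontal plane and of any vertical plane are
\begin{equation}\label{eq:curv}
(-\tfrac34,\tfrac14)\ \text{in }\Nil,\qquad (-\tfrac74,\tfrac14)\ \text{in }\SL,\qquad (1,-1)\ \text{in }\Sol .
\end{equation}
We use only that the two values differ.

\paragraph{Normal coordinates.} Let $B$ be a ball about $0$ in $T_\eb\M\cong\R^3$, so small that $\exp B$ is convex and no point of it is in the cut locus of another. The stabiliser of $\eb$ acts linearly on $B$, and $f(p,q)=\frac12d(\exp p,\exp q)^2$ is symmetric and analytic on $B\times B$. We have $f(0,q)=\frac12|q|^2$ and, by the first variation formula, $\nabla_pf(0,q)=-q$. Taylor's formula gives
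\begin{equation}\label{eq:taylor}
f(\varepsilon p,q)=\tfrac12|q|^2-\varepsilon\ip pq+O(\varepsilon^2),\qquad f(\varepsilon p,\varepsilon q)=\tfrac12\varepsilon^2|p-q|^2+O(\varepsilon^3),
\end{equation}
and both expansions may be differentiated in $p$ and $q$.

\section{The network model}

For $N\ge2$, a configuration $Z=(z_1,\dots,z_N)\in\M^N$ and an intercept $\alpha\in\R$, the ties are independent Bernoulli variables with
\[
\logit p_{ij}=\alpha-d(z_i,z_j),\qquad i<j .
\]
Write $D(Z)=(d(z_i,z_j))_{i<j}$. Let $\U_N$ be the open set of configurations of distinct points, none in the cut locus of another. If $J$ is the Jacobian of the log-odds with respect to a parameter, the Fisher information is $J^{\mathsf T}\diag\{p_{ij}(1-p_{ij})\}J$. Since $0<p_{ij}<1$, full column rank of $J$ gives both local identifiability and a non-singular information matrix.

\section{Identifiability of the latent coordinates}

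\subsection{Anchors}

We fix the gauge as \citet{pr2026} do, labelling the anchors $1$ and $2$. The slice $\Sl\subset\M^N$ is given by $z_1=\eb$ together with $z_2\in\{(x,0,z):x,z>0\}$ in the bundles, or $z_2\in(0,\infty)^3$ in $\Sol$. It has dimension $3N-m$. Let $\Omega=\Isom(\M)\cdot\Sl$, and for $Z\in\Omega$ let $Z^\star\in\Sl$ be congruent to $Z$. Once $z_1$ has been moved to $\eb$, the stabiliser brings $z_2$ into position unless it lies in a null set. Hence $\Omega$ has full measure. The set called $U$ in that paper is $\U_N\cap\Omega$.

\subsection{The thresholds}

Say that the rank is \emph{maximal} at $Z\in\U_N$ if $\rank dD_Z=3N-m$, and that the \emph{augmented rank is maximal} if $\rank[\one,-dD_Z]=3N-m+1$. The second property implies the first, by the bound in the theorem. Call a set \emph{generic} if it is open and has full measure, so that it is also dense.

\begin{theorem}[Generic local identifiability]\label{thm:main}
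On $\U_N$ the map $D$ is real-analytic and $\rank dD\le3N-m$.
\begin{enumerate}[(i)]
\item (\emph{known $\alpha$}) The rank is maximal nowhere if $N\le5$, and on a generic subset of $\M^N$ if $N\ge6$. If it is maximal at $Z\in\Omega$, then $D|_\Sl$ is an immersion at $Z^\star$, so $Z^\star$ is locally identifiable with non-singular Fisher information.
\item (\emph{unknown $\alpha$}) Let $N_1=6$ for $\Nil$ and $\SL$, and $N_1=7$ for $\Sol$. The augmented rank is maximal nowhere if $N<N_1$, and on a generic subset of $\M^N$ if $N\ge N_1$. It is maximal at $Z\in\Omega$ exactly when $[\one,-dD|_{T\Sl}]$ has full column rank at $Z^\star$, and then $(Z^\star,\alpha)$ is locally identifiable with non-singular Fisher information. In $\Sol$ with $N=6$, the log-odds map is injective on no non-empty open subset of $\Sl\times\R$.
\item (\emph{adding a node}) Suppose that the rank, or the augmented rank, is maximal at $Z$. It stays maximal, and so rises by three, at every $(Z,q)\in\U_{N+1}$ for which the gradients $\nabla_qd(q,z_i)$ span $T_q\M$. Some node of $Z$ has spanning gradients towards the other nodes, and every other point $q$ near such a node qualifies. The qualifying $q$ form a generic subset of $\M$.
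\end{enumerate}
\end{theorem}

All proofs are in Supplement~\ref{supp:proofs}. The substance of the theorem is the existence of a witness at $N=6$.

\subsection{A six-point witness}

The displacement of the half-turn $R_k$ is measured by $F_k(p)=f(p,R_kp)$, $p\in B$. In the bundles $F_3$ is invariant under the rotations about $n_3$, because these are isometries commuting with $R_3$. This is the only such case.

\begin{lemma}[Half-turns detect rotations]\label{lem:half}
If $k\in\{1,2\}$, or if $k=3$ and $\M=\Sol$, then $F_k$ is not invariant under the rotations of $B$ about $n_k$.
\end{lemma}

For $u\in B$ put $u_i=R_iu$ and
\[
Z_\varepsilon=(\exp u_1,\ \exp u_2,\ \exp u_3,\ \exp\varepsilon u_1,\ \exp\varepsilon u_2,\ \exp\varepsilon u_3).
\]

\begin{proposition}[Witness]\label{prop:witness}
For almost every $u\in B$ and all sufficiently small $\varepsilon>0$, the augmented rank is maximal at $Z_\varepsilon$ in $\Nil$ and $\SL$, and the rank is maximal at $Z_\varepsilon$ in $\Sol$.
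\end{proposition}

At fixed $\alpha$ and in the limit $\varepsilon\to0$, the twelve distances that involve an inner point force $u_1,u_2,u_3$ to move by a common infinitesimal rotation $\omega$. Since $R_k$ exchanges $u_i$ and $u_j$, the distance between these two outer points responds only to $\ip\omega{n_k}$. By Lemma~\ref{lem:half} it does respond, unless the rotation is an isometry.

\subsection{From one configuration to almost all}

A witness propagates by analyticity through its connected component. The next lemma shows that there is only one. It plays no part in the construction of the witness.

\begin{lemma}[Connectedness]\label{lem:conn}
The set $\U_N$ is connected and generic in $\M^N$. For $Z\in\U_N$, the set $\U(Z)=\{q:(Z,q)\in\U_{N+1}\}$ is connected and generic in $\M$.
\end{lemma}

\section{Conclusion}

The dimension count gives the exact thresholds in all three geometries, and one configuration built from three half-turns proves it. Two limitations remain. The proof gives no numerical lower bound for the smallest singular value, which the certificate of \citet{pr2026} does supply at its configuration in $\Nil$. And, as in that paper, the identification is local: distant configurations with the same distances are not excluded.

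\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{supp:proofs}

We use repeatedly that an analytic function on a connected manifold is either identically zero or non-zero on a generic set.

\begin{proof}[Proof of Lemma~\ref{lem:half}]
\emph{Horizontal axes.} Let $k\in\{1,2\}$ and let $v\perp n_k$ be a unit vector. Let $J_v$ be the Jacobi field along $\exp(tn_k)$ with $J_v(0)=0$ and $J_v'(0)=v$. The points $\exp t(n_k\pm sv)$ are exchanged by $R_k$, and their distance is $2|s|\,|J_v(t)|+o(s)$. If $F_k$ were invariant, $|J_v(t)|$ would not depend on $v$. But $|J_v(t)|=t-\frac16\sec(n_k,v)\,t^3+o(t^3)$, where $\sec$ is the sectional curvature \citep[Ch.~5, \S2]{docarmo1992}. By \eqref{eq:curv}, this differs for horizontal and vertical $v$.

\emph{The vertical axis of $\Sol$.} Put $r(q)=\frac12d(q,R_3q)$, a $1$-Lipschitz function that is smooth near $\eb$ off the $z$-axis. Let $\gamma$ be a unit-speed geodesic from $\eb$ at angle $\beta\in(0,\pi/2)$ to $n_3$, and let $t>0$ be small. In the hyperbolic plane $\{y=0\}$, $r$ is the distance to the $z$-axis. So if $\gamma$ lies in that plane, the hyperbolic sine law and its derivative in $t$ give
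\begin{equation}\label{eq:sine}
\sinh r=\sin\beta\,\sinh t,\qquad 1-\dot r^2=\frac{\cos^2\beta}{\cosh^2r},
\end{equation}
where $r=r(\gamma(t))$. Suppose that $F_3$ is invariant. Then \eqref{eq:sine} holds for every such $\gamma$, in the plane or not. The Killing field $X=\partial_z-x\partial_x+y\partial_y$ is preserved by $R_3$, so $X\perp\nabla r$. Also $\ip X{\dot\gamma}$ is constant, equal to $\cos\beta$. Since $|\nabla r|\le1$, we get $\dot r^2\le1-\cos^2\beta/|X|^2$, and hence $\cosh r\le|X|$ along $\gamma$. Let $\gamma$ tend to the geodesic $t\mapsto(t,t,0)/\sqrt2$, the fixed line of $R_1$. There $r=t$ by \eqref{eq:sine}, and $|X|^2=1+t^2$. This gives $\cosh^2t\le1+t^2$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Below, $\{i,j,k\}=\{1,2,3\}$, so that $R_ku_i=u_j$. Choose $u$ such that
\begin{enumerate}[(a)]
\item $u_1,u_2,u_3$ is a basis, that is, $\ip u{n_k}\ne0$ for all $k$;
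\item $dF_k|_{u_i}(n_k\times u_i)\ne0$ for each $k$ covered by Lemma~\ref{lem:half};
\item $\nabla F_3(u_1)$ is not parallel to $u_1$.
\end{enumerate}
Each condition asks that an analytic function of $u$ be non-zero, and none of these functions vanishes identically. For (b) this is Lemma~\ref{lem:half}. For (c), $F_3$ vanishes exactly on the axis, so it is not constant on spheres. Thus almost every $u$ will do.

\emph{The limit system.} In normal coordinates, give the outer points $u_j$ velocities $\xi_j$, the inner points $\varepsilon u_i$ velocities $\varepsilon\eta_i$, and the intercept velocity $\varepsilon c$. The kernel of $[\one,-dD]$ is defined by fifteen equations, one for each pair, saying that the variation of $f$ is $\varepsilon c$ times the distance. By \eqref{eq:taylor} they read
\begin{align*}
(\varepsilon u_a,u_b):&\quad \ip{u_b}{\xi_b}-\varepsilon\big(\ip{\eta_a}{u_b}+\ip{u_a}{\xi_b}+c|u_b|\big)+O(\varepsilon^2)=0\qquad(1\le a,b\le3),\\
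(\varepsilon u_i,\varepsilon u_j):&\quad \varepsilon^2\big(\ip{u_i-u_j}{\eta_i-\eta_j}-c|u_i-u_j|\big)+O(\varepsilon^3)=0,\\
(u_i,u_j):&\quad df_{(u_i,u_j)}(\xi_i,\xi_j)+O(\varepsilon)=0 .
\end{align*}
In the first group, subtract the equation for $(1,b)$ from those for $(2,b)$ and $(3,b)$, and divide the differences by $\varepsilon$. Divide the second group by $\varepsilon^2$. These operations preserve the rank, and as $\varepsilon\to0$ the system converges to
\begin{align}
\ip{u_b}{\xi_b}&=0,\label{eq:L1}\\
\ip{\eta_a-\eta_1}{u_b}&=-\ip{u_a-u_1}{\xi_b}\qquad(a=2,3),\label{eq:L2}\\
\ip{u_i-u_j}{\eta_i-\eta_j}&=c|u_i-u_j|,\label{eq:L3}\\
df_{(u_i,u_j)}(\xi_i,\xi_j)&=0.\label{eq:L4}
\end{align}
Linear independence is an open condition. So it suffices to show that these fifteen equations are independent: in the nineteen unknowns $(\xi,\eta,c)$ for the bundles, and in the eighteen unknowns $(\xi,\eta)$, with $c=0$, for $\Sol$. In both cases this says that the solution space has dimension at most $m$.

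By (a) and \eqref{eq:L2}, a solution is determined by $\eta_1$, $\xi$ and $c$. By \eqref{eq:L2}, the left side of \eqref{eq:L3} equals $-\ip{u_i-u_j}{\xi_i-\xi_j}$. With \eqref{eq:L1} this gives
\begin{equation}\label{eq:gram}
\ip{\xi_i}{u_j}+\ip{u_i}{\xi_j}=c|u_i-u_j| .
\end{equation}
The symmetry $f(p,q)=f(R_kq,R_kp)$ fixes the pair $(u_i,u_j)$, so $df(\xi_i,\xi_j)=df(R_k\xi_j,R_k\xi_i)$ there. The sum of the two sides is $dF_k|_{u_i}(\xi_i+R_k\xi_j)$. Hence \eqref{eq:L4} says that
\begin{equation}\label{eq:sym}
dF_k|_{u_i}(\xi_i+R_k\xi_j)=0 .
\end{equation}

\emph{The intercept in the bundles.} The vector $\theta=\xi_1+R_3\xi_2$ lies in the plane $u_1^\perp$, by \eqref{eq:L1}. On this plane $dF_3|_{u_1}$ is non-zero, by (c). It annihilates $n_3\times u_1\neq0$ by rotational invariance, and $\theta$ by \eqref{eq:sym}. So $\theta$ is a multiple of $n_3\times u_1$, and is therefore orthogonal to $u_2=R_3u_1$. But $\ip\theta{u_2}=c|u_1-u_2|$ by \eqref{eq:gram}. Thus $c=0$ in all three geometries.

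\emph{The rotation.} Now \eqref{eq:L1} and \eqref{eq:gram} say that the linear map $u_i\mapsto\xi_i$ is skew, so $\xi_i=\omega\times u_i$ for one vector $\omega$. Then
\[
\xi_i+R_k\xi_j=(\omega+R_k\omega)\times u_i=2\ip\omega{n_k}\,n_k\times u_i ,
\]
and \eqref{eq:sym} becomes the diagonal system
\[
\ip\omega{n_k}\;dF_k|_{u_i}(n_k\times u_i)=0,\qquad k=1,2,3 .
\]
By (b), $\omega\in\R n_3$ in the bundles and $\omega=0$ in $\Sol$. Together with $\eta_1\in\R^3$, this leaves at most $m$ parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The rank bound.} Off the cut locus, $\exp_p^{-1}(q)$ is analytic in $(p,q)$ by the inverse function theorem. So $D$ is analytic on $\U_N$. Suppose that the values of a Killing field at $Z^\star\in\Sl$ are tangent to $\Sl$. The field vanishes at $\eb$, so it is zero in $\Sol$ and a multiple of $x\partial_y-y\partial_x$ in the bundles. That rotation moves $z_2$ out of $\{y=0\}$, so the multiple is zero. The Killing fields therefore give an $m$-dimensional complement to $T\Sl$, on which $dD$ vanishes. Hence $dD$ and $dD|_{T\Sl}$ have the same image at $Z^\star$. Since $D$ is invariant under isometries, $\rank dD\le3N-m$ on the dense set $\U_N\cap\Omega$, and so on $\U_N$.

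It also follows that maximal rank means full column rank of $dD|_{T\Sl}$, and that maximal augmented rank means full column rank of $[\one,-dD|_{T\Sl}]$. This gives the statements on immersion, identifiability and information. There are too few rows for maximal rank if $2\le N\le5$, and for maximal augmented rank if $N<N_1$. In $\Sol$ with $N=6$, the log-odds map is a continuous map from a $16$-dimensional manifold to $\R^{15}$. By invariance of domain it is nowhere locally injective.

\emph{Part (iii).} Adding $q$ makes the Jacobian, augmented or not, block triangular. The new diagonal block has rows $\nabla_qd(q,z_i)$. If these span, the rank rises by at least three, which reaches the upper bound. If no node of $Z$ had spanning gradients, each node could move alone without changing any distance to first order. Then $\dim\ker dD\ge N\ge6>m$, contrary to maximality. Let $z_j$ be a node with three independent gradients. Every $q\ne z_j$ near $z_j$ lies in $\U(Z)$, and by continuity its gradients towards the same three nodes are independent. Their determinant is analytic on $\U(Z)$, so by Lemma~\ref{lem:conn} it is non-zero on a generic set.

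\emph{Parts (i) and (ii).} Proposition~\ref{prop:witness} gives maximal rank at $N=6$, and maximal augmented rank at $N=6$ in the bundles. In $\Sol$, take a node $z_j$ of $Z_\varepsilon$ with spanning gradients. Put $z_7$ close to $z_j$ on the segment from $z_j$ to another node $z_l$. The rank stays maximal by (iii). The non-negative function $d(z_j,z_7)+d(z_7,z_l)-d(z_j,z_l)$ vanishes at this configuration, and hence so does its differential. The image of $dD$ thus satisfies a linear relation that $\one$ violates, and the augmented rank is maximal at $N=7$. Part (iii) now gives witnesses for every larger $N$. A minor that is non-zero at a witness is analytic on $\U_N$, so by Lemma~\ref{lem:conn} it is non-zero on a generic subset of $\M^N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
Both sets are open. It suffices to find in each a connected subset of full measure.

\emph{$\Sol$.} The cut locus of $\eb$ is contained in the plane $\{z=0\}$ \citep[Theorem~1.2, with the sign of $z$ reversed]{cs2022}. So two points at different heights are never in each other's cut loci. The configurations with distinct heights form $N!$ convex subsets of $\U_N$. Each meets the set of configurations of distinct points in $\exp B$, which is a connected subset of $\U_N$. Similarly, $\U(Z)$ contains the open slabs and half-spaces between the heights of the nodes. It also contains a punctured ball about each node, and these balls join consecutive slabs.

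\emph{The bundles.} We show that the cut locus of a point lies in its fibre, a fact also noted by \citet{pr2026}. The lemma follows, because removing finitely many closed submanifolds of codimension two leaves a connected set of full measure. In a complete manifold, the cut locus of $\eb$ is the closure of the set of points reached by two minimising geodesics \citep{bishop1977}. So we need only prove uniqueness of the minimiser $\gamma$ from $\eb$ to a point $(w,z)$ with base point $w\ne0$.

Along the unit-speed geodesic $\gamma$, the momentum $\nu=\dot z-A(\dot\gamma)$ is constant. By the Euler--Lagrange equations, the projection $\bar\gamma$ has speed $\sqrt{1-\nu^2}$ and constant signed geodesic curvature $\kappa=\nu/\sqrt{1-\nu^2}$. Hence $z=\int_{\bar\gamma}\kappa\,ds+\int_{\bar\gamma}A$. The curve $\bar\gamma$ cannot return to $0$, since $\gamma$ would there meet its own rotations about the $z$-axis and cease to minimise. So in the conformal coordinates $(x,y)$ it is a simple circular arc or a segment from $0$ to $w$. It is determined by its angle $\vartheta\in(-\pi,\pi)$ with the chord, signed as $\kappa$ is. Let $a(\vartheta)$ be the signed area between arc and chord. It increases with $\vartheta$, because these regions are nested. The chord is a geodesic on which $A$ vanishes, so the theorems of Stokes and Gauss--Bonnet give
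\[
z=\big(2\vartheta-Ka(\vartheta)\big)+a(\vartheta)=2\vartheta+(1-K)\,a(\vartheta).
\]
This is strictly increasing in $\vartheta$. Thus $(w,z)$ determines $\bar\gamma$, then $\kappa$ and $\nu$, and therefore $\gamma$.
\end{proof}

\end{document}
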